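# Optimal success probabilities for the split variational inequality problem with infinite families of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanjing and Suantai proved strong convergence of an algorithm for a split variational inequality problem with countably many convex constraints and inverse strongly monotone operators. Their consistency assumption is stronger than solvability. We determine what can be achieved under solvability alone by any method, possibly randomized, that reads finitely many of the sets and operators at each step.

Suppose that the unknown lies in an infinite-dimensional separable Hilbert space and that some solution is within distance $R$ of a given anchor. The best worst-case probability of converging strongly to a point within $\varepsilon$ of the solution set is exactly $1/\lceil R^2/\varepsilon^2\rceil$. If the iterates need only have asymptotic distance at most $\varepsilon$ from that set, it is exactly $1/\lceil R^2/(4\varepsilon^2)\rceil$. Explicit projection methods attain both values, even for the solution nearest to the anchor, and neither can be improved for linear programs with a unique solution. In $\mathbb R^d$, $d\ge2$, the optimal probability for the nearest solution has order $(\varepsilon/R)^{\min\{d,4\}/2}$ when $\varepsilon\le R$.

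**MSC:** 47J20; 47J25; 65J20; 90C34

**Keywords:** Split variational inequality problem; Infinite families; Strong convergence; Randomized methods; Lower bounds

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. For a closed convex subset $E$ of a Hilbert space and a mapping $F$ of that space into itself, write
$$\mathrm{VI}(E,F)=\{x\in E:\langle Fx,y-x\rangle\ge0\text{ for all }y\in E\}.$$

The *split feasibility problem* of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Censor, Gibali and Reich [2] replaced the two sets by solution sets of variational inequalities, which gives the *split variational inequality problem*.

In 2018, Hanjing and Suantai [3, (37)–(38)] posed a version for infinite families. Let $A_1,A_2:H_1\to H_2$ be bounded and linear. Let $C_i\subset H_1$ and $Q_i,K_i\subset H_2$, $i\in\mathbb N$, be closed convex sets with intersections $C$, $Q$ and $K$. Given inverse strongly monotone mappings $g_i$ on $H_1$ and $h_i,l_i$ on $H_2$, find $x$ such that
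$$x\in \mathrm{VI}(C,g_i),\quad A_1x\in \mathrm{VI}(Q,h_i),\quad A_2x\in \mathrm{VI}(K,l_i)\quad\text{for all }i\in\mathbb N.\tag{1}$$
Denote the solution set by $\Omega$. With a fixed anchor $v\in H_1$, their algorithm reads
$$\begin{cases}u_n=x_n+\delta_n\sum_{i=1}^n\alpha_{n,i}A_1^*(P_{Q_i}(I-\mu h_i)-I)A_1x_n,\\ v_n=u_n+\theta_n\sum_{i=1}^n\beta_{n,i}A_2^*(P_{K_i}(I-\mu l_i)-I)A_2u_n,\\ y_n=v_n+\tau_n\sum_{i=1}^n\gamma_{n,i}(P_{C_i}(I-\mu g_i)-I)v_n,\\ x_{n+1}=\sigma_nv+(1-\sigma_n)y_n.\end{cases}\tag{2}$$
Step $n$ uses only the first $n$ members of each family. Under suitable control conditions, [3, Theorem 4.2] gives $x_n\to P_\Omega v$, provided that some $x$ satisfies
$$x\in \mathrm{VI}(C_i,g_i),\quad A_1x\in \mathrm{VI}(Q_i,h_i),\quad A_2x\in \mathrm{VI}(K_i,l_i)\quad\text{for all }i\in\mathbb N.\tag{3}$$
Condition (3) involves the individual sets, and it is much stronger than solvability of (1). It fails when all $g_i$ equal the same nonzero constant and $C$ is a triangle described by half-planes.

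Related convergence theorems impose other extra assumptions. Cegielski et al. [4] require strong monotonicity. For bilevel minimization, Boţ et al. [5] obtain weak convergence under Hölderian growth or the Attouch–Czarnecki condition. Without such assumptions, Zhang et al. [6] showed that zero-respecting first-order methods cannot approximate the optimal bilevel value within any prescribed number of steps. Their instance depends on that number, so the result does not describe the limit of the iterates.

**Question.** Can (3) be weakened to $\Omega\ne\emptyset$ if (2) is replaced by an arbitrary method that reads finitely many data at each step? If not, what is the best possible guarantee?

We show that it cannot, and we find the best guarantee. Assume $\operatorname{dist}(v,\Omega)\le R$. The optimal worst-case probabilities of success for randomized methods are as follows, where $\asymp$ hides absolute constants.

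| Requirement | $H_1$ separable, $\dim H_1=\infty$ | $H_1=\mathbb R^d$, $d\ge2$, $\varepsilon\le R/(36d)$ |
|---|---|---|
| $x_n$ converges to a point within $\varepsilon$ of $P_\Omega v$ | $1/\lceil R^2/\varepsilon^2\rceil$ | $\asymp(\varepsilon/R)^{\min\{d,4\}/2}$ |
| $x_n$ converges to a point within $\varepsilon$ of $\Omega$ | $1/\lceil R^2/\varepsilon^2\rceil$ | $\asymp 1/(d\ln(R/\varepsilon))$ |
| $\limsup\lVert x_n-P_\Omega v\rVert\le\varepsilon$ | $1/\lceil R^2/(4\varepsilon^2)\rceil$ | $\asymp(\varepsilon/R)^{\min\{d,4\}/2}$ |
| $\limsup\operatorname{dist}(x_n,\Omega)\le\varepsilon$ | $1/\lceil R^2/(4\varepsilon^2)\rceil$ | $1$ |

The exact values follow from Theorem 3.7, which characterizes all attainable success probabilities as functions of $\operatorname{dist}(v,\Omega)$ in infinite dimension. We know of no earlier result that determines these probabilities.

Several ingredients have earlier sources. Our methods use Ivanov's quasi-solutions [7] with a random radius, computed by an averaged regularized iteration of the type studied by Kaushik and Yousefian [8]. The hard instances are built on weakly null trees, as in the theory of the Szlenk index [9]. Waiting for a method to settle and then changing unseen data is a standard device; see [10]. Choosing a point from an enumeration of constraints, deterministically or at random, is studied in computable analysis [11, 12]. Thresholds $1/N$ and their link with teams of $N$ deterministic methods appear in Pitt's work on inductive inference [13].

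## 2 Preliminaries

We fix a separable space $H_1$, a space $H_2$, the operators $A_1,A_2$ and the anchor $v$. We use the following notation.

(i) Strong and weak convergence are written $\to$ and $\rightharpoonup$.

(ii) $B(w,r)$ is a closed ball, and $P_E$ is the metric projection onto $E$.

(iii) $x^*=P_\Omega v$ and $\rho=\|x^*-v\|$.

A mapping $F$ is *$\beta$-inverse strongly monotone*, $\beta>0$, if $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for all $x,y$. Constant mappings have this property, and so does $I-P_E$ with $\beta=1$.

**Definition 2.1** An *instance* is a sequence $(C_i,Q_i,K_i,g_i,h_i,l_i)_{i\in\mathbb N}$ for which $\Omega\neq\emptyset$ and all the mappings are inverse strongly monotone with a common constant. It is *linear* if the $C_i$ are closed half-spaces with bounded intersection, all $g_i$ equal one constant $a$, $Q_i=K_i=H_2$ and $h_i=l_i=0$. In that case $\Omega$ is the set of minimizers of $\langle a,\cdot\rangle$ on $C$.

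**Definition 2.2** A *method* produces points $x_n\in H_1$, where $x_n$ is a function of the first $n$ terms of the instance and of a random seed, measurable in the seed. The instance does not depend on the seed. A method is *deterministic* if it ignores the seed.

No continuity or computability in the data is required. A procedure that reads any finite number of terms before each output fits this definition after its outputs are suitably repeated.

**Definition 2.3** Let $\varepsilon\ge0$, and let the *target* $Y$ be $\Omega$ or $\{x^*\}$. We consider two criteria of *success*, each with an associated number $\Delta$:

(L) $\{x_n\}$ converges strongly and $\operatorname{dist}(\lim x_n,Y)\le\varepsilon$; here $\Delta=\varepsilon^2$.

(A) $\limsup_n\operatorname{dist}(x_n,Y)\le\varepsilon$; here $\Delta=4\varepsilon^2$.

For $R>0$, let $p^*$ be the supremum over methods of the infimum of the success probability over instances with $\rho\le R$. Let $N^*$ be the least number of deterministic methods such that at least one succeeds on each of these instances. Choosing one of them uniformly shows that $p^*\ge1/N^*$.

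**Example 2.4** In $\ell^2$, let $g_i\equiv-\sum_k3^{-k}e_k$, with trivial data in $H_2$. Put
$$C_1=\Big\{x:x_k\ge0\text{ for all }k,\ \sum_kx_k\le1\Big\},\qquad C_{i+1}=\{x:x_i\le0\}.$$
Then $\Omega=\{0\}$, but (3) fails. The problem formed from the first $n$ sets has the unique solution $e_n$.

**Lemma 2.5** (Minty; see [14, Chapter III]) *Let $F$ be continuous and monotone, and let $E$ be closed and convex. A point $y\in E$ lies in $\mathrm{VI}(E,F)$ if and only if $\langle Fp,y-p\rangle\le0$ for all $p\in E$. In particular, $\mathrm{VI}(E,F)$ is closed and convex.*

The next lemma is the well-known paramonotonicity property.

**Lemma 2.6** *Let $F$ be inverse strongly monotone, $p\in\mathrm{VI}(E,F)$ and $y\in E$. Then $\langle Fy,p-y\rangle\le0$. If equality holds, then $Fy=Fp$, $\langle Fp,y-p\rangle=0$ and $y\in\mathrm{VI}(E,F)$.*

*Proof* We have $\langle Fy,y-p\rangle\ge\langle Fp,y-p\rangle+\beta\|Fy-Fp\|^2$, and both terms on the right are nonnegative. If both vanish, then $\langle Fy,x-y\rangle=\langle Fp,x-p\rangle\ge0$ for $x\in E$. □

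Applied to the individual sets, this lemma shows that (1) and (3) have the same solutions whenever (3) has one. This justifies the form in which we quoted [3].

**Lemma 2.7** ([15, Theorem 23.44]) *Let $F:H_1\to H_1$ be continuous and monotone. For $\gamma>0$, the mapping $F+\gamma(I-v)$ has a unique zero. If $F^{-1}(0)\ne\emptyset$, this zero tends to $P_{F^{-1}(0)}v$ as $\gamma\downarrow0$.*

**Lemma 2.8** ([16]) *A closed half-space whose boundary passes through the centroid of a convex body in $\mathbb R^d$ contains at most the fraction $1-1/e$ of its volume.*

## 3 Results and discussion

We first construct the methods, then the hard instances, and finally show that the two match. Put
$$D=\{x\in C:A_1x\in Q,\ A_2x\in K\},\qquad G_i=g_i+A_1^*h_iA_1+A_2^*l_iA_2,$$
$$M_i=(I-P_{C_i})+A_1^*(I-P_{Q_i})A_1+A_2^*(I-P_{K_i})A_2,$$
$$M^{(n)}=\sum_{i=1}^n2^{-i}M_i,\qquad G^{(n)}=\sum_{i=1}^n\frac{2^{-i}}{1+\|G_i0\|}\,G_i.$$

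**Lemma 3.1** *The monotone mappings $M^{(n)}$ and $G^{(n)}$ converge, with error $O(2^{-n})$ on bounded sets, to inverse strongly monotone mappings $M$ and $G$. Moreover, $M^{-1}(0)=D$ and $\mathrm{VI}(D,G)=\Omega$.*

*Proof* By the Cauchy–Schwarz inequality, $G_i$ is inverse strongly monotone with constant $\beta/(1+\|A_1\|^2+\|A_2\|^2)$. The same holds for $M_i$ with $\beta=1$. Hence these mappings have a common Lipschitz constant. Since the $M_i$ vanish on $D\neq\emptyset$, the error estimates follow. The weights sum to at most one, so the limits are inverse strongly monotone by convexity of $\|\cdot\|^2$.

Fix $p\in\Omega$. If $My=0$, then
$$0=\langle My,y-p\rangle\ge\sum_i2^{-i}\big[\operatorname{dist}(y,C_i)^2+\operatorname{dist}(A_1y,Q_i)^2+\operatorname{dist}(A_2y,K_i)^2\big],$$
so $y\in D$.

Clearly $\Omega\subset\mathrm{VI}(D,G)$. Let $y\in\mathrm{VI}(D,G)$. The nonnegative number $\langle Gy,p-y\rangle$ is a sum, with positive weights, of the terms
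$$\langle g_iy,p-y\rangle,\quad\langle h_iA_1y,A_1p-A_1y\rangle,\quad\langle l_iA_2y,A_2p-A_2y\rangle.$$
By Lemma 2.6 they are all nonpositive. Thus they all vanish, and the same lemma gives $y\in\Omega$. □

**Lemma 3.2** *Let $F$ be inverse strongly monotone, $E$ closed and convex, and $Y=\mathrm{VI}(E,F)\ne\emptyset$. Let $B=B(w,r)$ with $r>0$, and let $S=\mathrm{VI}(E\cap B,F)$.*

(i) *If $Y\cap B\ne\emptyset$, then $S=Y\cap B$.*

(ii) *If $Y\cap\operatorname{int}B=\emptyset$, then $S$ has at most one point. Such a point $z$ satisfies $\|z-w\|=r$ and $\langle x-z,z-w\rangle\ge0$ for all $x\in Y$.*

*Proof* Part (i) follows from Lemma 2.6 with $p\in Y\cap B$.

For (ii), a point of $S\cap\operatorname{int}B$ would belong to $Y$, as we see by testing along short segments in $E$. So the convex set $S$ lies on a sphere and has at most one point $z$. Suppose that $x\in Y$ and $\langle x-z,z-w\rangle<0$. For small $\theta>0$, the point $q=z+\theta(x-z)$ lies in $E\cap\operatorname{int}B$. Hence $\langle Fz,x-z\rangle\ge0$, and Lemma 2.6 gives $z\in Y$. By convexity $q\in Y$, a contradiction. □

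For $w\in H_1$ and $r\ge0$, define $Z_n(w,r)$ by the finite computation
$$\begin{cases}\xi_1=w,\qquad F_n=M^{(n)}+n^{-1/4}G^{(n)},\\ \xi_{k+1}=P_{B(w,r)}\big(\xi_k-n^{-1/2}F_n\xi_k\big),\quad 1\le k\le n,\\ Z_n(w,r)=\frac1n\sum_{k=1}^n\xi_k.\end{cases}\tag{4}$$
It uses only the first $n$ terms of the instance, and it needs neither $\beta$ nor the norms of $A_1,A_2$.

**Lemma 3.3** *Let $w_n\to w$, $0\le r_n\to r$ and $z_n=Z_n(w_n,r_n)$.*

(i) *If $r\ge\operatorname{dist}(w,\Omega)$, every weak cluster point of $\{z_n\}$ lies in $\Omega$.*

(ii) *If $r\le\operatorname{dist}(w,\Omega)$, then $z_n\to z$, where*
$$\|z-w\|=r\quad\text{and}\quad\langle x-z,z-w\rangle\ge0\quad\text{for all }x\in\Omega.\tag{5}$$

*The same holds when $n$ runs through a subsequence.*

*Proof* The case $r=0$ is trivial, so let $r>0$ and $B=B(w,r)$. Choose $L$, independent of $n$, with $\|F_nx\|\le L$ on $B(w_n,r_n)$. For $p\in B(w_n,r_n)$, monotonicity of $F_n$ gives
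$$\|\xi_{k+1}-p\|^2\le\|\xi_k-p\|^2-2n^{-1/2}\langle F_np,\xi_k-p\rangle+L^2/n.$$
Summing over $k$, we obtain
$$\langle M^{(n)}p+n^{-1/4}G^{(n)}p,\ z_n-p\rangle\le\frac{r_n^2+L^2}{2\sqrt n}.\tag{6}$$
Let $y$ be a weak cluster point of $\{z_n\}$, so that $y\in B$. For $p\in\operatorname{int}B$, inequality (6) holds for large $n$ and yields $\langle Mp,y-p\rangle\le0$. By continuity and Lemma 2.5, $y\in\mathrm{VI}(B,M)$.

*Case 1: $D\cap\operatorname{int}B=\emptyset$.* Apply Lemma 3.2(ii) with $E=H_1$ and $F=M$. It shows that $\mathrm{VI}(B,M)$ is a single point, which satisfies (5) because $\Omega\subset D$. If $\Omega$ meets $B$, this point lies in $\Omega$, since $\Omega\cap B\subset\mathrm{VI}(B,M)$.

*Case 2: $D\cap\operatorname{int}B\neq\emptyset$.* Lemma 3.2(i) gives $y\in D\cap B$. For $p\in D\cap\operatorname{int}B$ we have $M^{(n)}p=0$. Multiplying (6) by $n^{1/4}$ and passing to the limit gives $\langle Gp,y-p\rangle\le0$. Such points $p$ are dense in $D\cap B$, so $y\in\mathrm{VI}(D\cap B,G)$. Now apply Lemma 3.2 with $E=D$ and $F=G$. In (i) it gives $y\in\Omega$. In (ii) it shows that $y$ is uniquely determined and satisfies (5).

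This proves (i). In (ii), both cases give $z_n\rightharpoonup z$ with (5). Since $\limsup\|z_n-w\|\le r=\|z-w\|$, the convergence is strong. □

For $t\ge0$ we now define two deterministic methods. For criterion (L), the method $\mathcal L_t$ outputs $x_n=Z_n(v,\sqrt t)$. For criterion (A), step $n$ of the method $\mathcal A_t$ is
$$\begin{cases}t_j=t+j\Delta/n,\quad z_j=Z_n(v,\sqrt{t_j}),\quad 0\le j\le n,\\ \eta_j=\max_{j\le k\le n}\{\|z_k-z_j\|^2-(t_k-t_j)\},\\ x_n=\operatorname{argmin}_x\ \max_{0\le j\le n}\{\|x-z_j\|^2-\eta_j\}.\end{cases}\tag{7}$$
Note that $\eta_j\ge0$. The function minimized in (7) is strongly convex. The outputs of both methods are therefore well defined and continuous in $t$.

**Lemma 3.4** *If $t\le\rho^2\le t+\Delta$, then $\mathcal L_t$ under criterion* (L)*, and $\mathcal A_t$ under criterion* (A)*, succeeds for the target $\{x^*\}$.*

*Proof* By Lemma 3.3(ii), the outputs of $\mathcal L_t$ converge to a point $z$ with $\|x^*-z\|^2\le\rho^2-t\le\varepsilon^2$.

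For $\mathcal A_t$, let $\lambda$ be the minimum value in (7). The optimality condition says that $x_n=\sum_j\mu_jz_j$, where $\mu$ is a probability vector supported on the active indices. We use the variance identity, as in the usual proof of Kirszbraun's theorem. With $m_i=\mu_0+\dots+\mu_i$,
$$\begin{aligned}\lambda&=\sum_{j<k}\mu_j\mu_k\|z_k-z_j\|^2-\sum_j\mu_j\eta_j\le\sum_{j<k}\mu_j\mu_k(t_k-t_j)\\&=\sum_{i=0}^{n-1}(t_{i+1}-t_i)\,m_i(1-m_i)\le\Delta/4=\varepsilon^2.\end{aligned}\tag{8}$$

Let $j=j(n)$ be the first index with $t_j\ge\rho^2$. Then $t_j\to\rho^2$, and the two parts of Lemma 3.3 together give $z_j\to x^*$.

We claim that $\eta_j\to0$. Let $k=k(n)\ge j$ attain the maximum defining $\eta_j$. Every subsequence has a further subsequence along which $t_k\to t'\ge\rho^2$ and $z_k\rightharpoonup y$. Lemma 3.3(i) gives $y\in\Omega$, so $\langle y-v,x^*-v\rangle\ge\rho^2$. Since $\|z_k-v\|^2\le t_k$, along this subsequence
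$$\limsup\|z_k-z_j\|^2\le t'-2\rho^2+\rho^2=\lim(t_k-t_j).$$
This proves the claim. By (8), $\|x_n-z_j\|^2\le\varepsilon^2+\eta_j$, and hence $\limsup\|x_n-x^*\|\le\varepsilon$. □

We turn to the hard instances. Fix $m\ge0$, and let $\mathcal T$ be the tree of sequences $s$ of positive integers with length $|s|\le m$, including the empty sequence. Write $sk$ for $s$ followed by $k$, and $u\succeq s$ if $u$ extends or equals $s$. Put
$$b(s)=3^{-(s_1+\dots+s_{|s|})},\qquad\phi(s)=-\sum_{\emptyset\ne u\preceq s}b(u)\in(-\tfrac12,0].$$
Summing a geometric series gives
$$3^{-k}b(s)\le\phi(s)-\phi(u)<\tfrac32\,3^{-k}b(s)\qquad(u\succeq sk).\tag{9}$$
Thus $\phi(u)<\phi(u')<\phi(s)$ whenever $u\succeq sk$, $u'\succeq sk'$ and $k<k'$. In particular, $\phi$ is injective. Since $\mathcal T$ has finite depth, we also have:

(T) Every sequence of nodes has a subsequence $\{u_n\}$ that is constant, or satisfies $u_n\succeq sk_n$ for a fixed $s$ and some $k_n\to\infty$.

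**Lemma 3.5** *Let $a\in H_1$. For $s\in\mathcal T$, let $X_s$ be a nonempty subset of $\{x:\langle a,x\rangle=\phi(s)\}$, and suppose that $X=\bigcup_sX_s$ is weakly compact. Put*
$$Y_s=\{x\in X:\langle a,x\rangle\ge\phi(s)\},\qquad E_s=\overline{\operatorname{conv}}\,Y_s.$$
*Then $\bigcap_kE_{sk}=E_s$ for $|s|<m$. For every $s$, the set of minimizers of $\langle a,\cdot\rangle$ on $E_s$ is $\overline{\operatorname{conv}}\,X_s$.*

*Proof* By (9), the weakly compact sets $Y_{sk}$ decrease to $Y_s$. If $q\notin E_s$, choose a continuous linear functional $f$ and a number $c<f(q)$ with $f<c$ on $Y_s$. By compactness, $f<c$ on some $Y_{sk}$. Thus $q\notin E_{sk}$.

All points of $\overline{\operatorname{conv}}\,X_s$ are minimizers. If $q$ is outside this set, choose $f$ and $c<f(q)$ with $f<c$ on $X_s$. Since $\phi$ is injective, $\langle a,\cdot\rangle-\phi(s)$ is positive on the weakly compact set $Y_s\cap\{f\ge c\}$. For large $L$ we therefore have
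$$f(x)\le c+L\big(\langle a,x\rangle-\phi(s)\big)$$
on $Y_s$, and hence on $E_s$. So $q$ is not a minimizer. □

Call a sequence of closed half-spaces with intersection $E_s$ an *$s$-list*. Such lists exist because $H_1$ is separable. Together with $g_i\equiv a$, an $s$-list is a linear instance with $\Omega=\overline{\operatorname{conv}}\,X_s$.

**Lemma 3.6** *In the setting of Lemma 3.5, let $V_s$ be Borel sets with $V_{sk}\subset V_s$, and put $V_{sk}=\emptyset$ when $|s|=m$. Let $c_0,\dots,c_m\ge0$. Suppose that a method satisfies*
$$\limsup_{k\to\infty}\mathbb P(x_{n_k}\in V_s\setminus V_{sk})\ge c_{|s|}\tag{10}$$
*for every node $s$, every $s$-list and all $n_1<n_2<\cdots$. Then $c_0+\dots+c_m\le1$.*

*Proof* Fix one reference list for each node. We prove the following claim by downward induction on $|s|$.

*Claim.* Let $\mathcal P$ be a finite sequence of closed half-spaces, each containing $E_u$ for all $u\succeq s$. Then $\mathcal P$ extends to an $s$-list on which
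$$\limsup_n\mathbb P(x_n\in V_s)\ge c_{|s|}+\dots+c_m.$$

If $|s|=m$, append the reference list and use (10).

Let $|s|<m$, and put $c'=c_{|s|+1}+\dots+c_m$ and $\mathcal P_0=\mathcal P$. Suppose that $\mathcal P_{k-1}$ has been constructed and that its members contain $E_u$ for all $u\succeq sk$. Extend it to an $sk$-list by the induction hypothesis. Choose $n_k$, larger than the length of $\mathcal P_{k-1}$, such that
$$\mathbb P(x_{n_k}\in V_{sk})\ge c'-1/k.\tag{11}$$
Keep the first $n_k$ half-spaces, and append the first $k$ members of each of the reference lists of $s1,\dots,sk$. Call the result $\mathcal P_k$. Its members contain $E_{sk}$. By (9) they also contain $E_s$ and all $E_u$ with $u\succeq s(k+1)$, so the construction continues.

The sequences $\mathcal P_k$ extend one another. They define an infinite list with intersection $\bigcap_kE_{sk}=E_s$. Every inequality (11) holds on this list, because $x_{n_k}$ depends only on its first $n_k$ terms. Finally,
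$$\mathbb P(x_{n_k}\in V_s)=\mathbb P(x_{n_k}\in V_{sk})+\mathbb P(x_{n_k}\in V_s\setminus V_{sk}),$$
and the claim follows from (10) and (11). At the root, with $\mathcal P$ empty, it gives the lemma. □

We can now prove the main result.

**Theorem 3.7** *Let $H_1$ be separable and infinite-dimensional, let $\varepsilon\ge0$, and fix criterion* (L) *or* (A) *with its number $\Delta$. For any function $\pi:[0,\infty)\to[0,1]$, the following are equivalent.*

(a) *Some method succeeds for the target $\{x^*\}$ with probability at least $\pi(\rho^2)$ on every instance.*

(b) *Some method succeeds for the target $\Omega$ with probability at least $\pi(\rho^2)$ on every linear instance with a unique solution.*

(c) *Whenever $0\le t_0<\dots<t_m$ and $t_j-t_{j-1}>\Delta$ for $1\le j\le m$,*
$$\pi(t_0)+\dots+\pi(t_m)\le1.\tag{12}$$

*Proof* The implication (a)⇒(b) is immediate.

(c)⇒(a). For $t\ge0$, let $\Psi(t)$ be the supremum of the sums in (12) over the admissible sequences with $t_m\le t$. Put $\Psi(t)=0$ for $t<0$. Then $\Psi$ is nondecreasing and at most one. Its Lebesgue–Stieltjes measure $\mu$ is concentrated on $[0,\infty)$ and has mass at most one.

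If $t\ge0$ and $t'<t-\Delta$, appending $t$ to a sequence shows that $\Psi(t)\ge\Psi(t')+\pi(t)$. Therefore
$$\mu([t-\Delta,t])=\Psi(t+)-\Psi((t-\Delta)-)\ge\pi(t).$$
Add the missing mass at $0$, draw $T$ from the resulting distribution, and run $\mathcal L_T$ or $\mathcal A_T$. By Lemma 3.4, the method succeeds whenever $T\in[\rho^2-\Delta,\rho^2]$.

(b)⇒(c). We may assume $m\ge1$ and, after a translation, $v=0$. Choose an orthonormal family $\{e_u:u\in\mathcal T\}$. Put $\delta_0=\sqrt{t_0}$, $\delta_j=\sqrt{t_j-t_{j-1}}$ for $j\geq 1$, and
$$p_s=\sum_{u\preceq s}\delta_{|u|}e_u,\qquad a=-\sum_{u\ne\emptyset}\frac{b(u)}{\delta_{|u|}}\,e_u.$$
The series converges because $\sum_{|u|=j}b(u)=2^{-j}$. We have $\langle a,p_s\rangle=\phi(s)$ and $\|p_s\|^2=t_{|s|}$.

If $u_n\succeq sk_n$ and $k_n\to\infty$, then $p_{u_n}\rightharpoonup p_s$. By (T), the set of all $p_s$ is weakly compact, so Lemma 3.5 applies with $X_s=\{p_s\}$. Each $s$-list has the unique solution $p_s$, and the method in (b) succeeds on it with probability at least $\pi(t_{|s|})$.

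Let $\delta=\min_{j\ge1}\delta_j>\sqrt\Delta$. Choose $\gamma\in(0,\delta-\varepsilon)$ for (L), and $\gamma\in(\varepsilon,\delta-\varepsilon)$ for (A). Define
$$V_s=\{x:\langle x,e_u\rangle>\gamma\text{ whenever }\emptyset\ne u\preceq s\}.$$
Consider a successful run on an $s$-list, and let $n_1<n_2<\cdots$. Since $\limsup\|x_n-p_s\|\le\varepsilon$, we have $x_n\in V_s$ for large $n$. If $|s|<m$, then also $x_{n_k}\notin V_{sk}$ for large $k$. Indeed, under (L), strong convergence gives $\langle x_{n_k},e_{sk}\rangle\to0$. Under (A), the relation $p_s\perp e_{sk}$ gives $\limsup_k\langle x_{n_k},e_{sk}\rangle\le\varepsilon<\gamma$.

Fatou's lemma now yields (10) with $c_j=\pi(t_j)$, and Lemma 3.6 gives (12). □

**Corollary 3.8** *Let $H_1$ be separable and infinite-dimensional, and let $\varepsilon,R>0$. For either target,*
$$\frac1{p^*}=N^*=\begin{cases}\lceil R^2/\varepsilon^2\rceil&\text{under (L)},\\ \lceil R^2/(4\varepsilon^2)\rceil&\text{under (A)}.\end{cases}$$
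*The values are unchanged if only linear instances with a unique solution are admitted.*

*Proof* Put $N=\lceil R^2/\Delta\rceil$. By Lemma 3.4, the methods with $t=0,\Delta,\dots,(N-1)\Delta$ cover all instances with $\rho\le R$. Thus $N^*\le N$. If $N\ge2$, the $N$ numbers $t_j=jR^2/(N-1)$, $0\le j<N$, have gaps larger than $\Delta$. Apply Theorem 3.7 with $\pi$ constant on $[0,R^2]$ and zero elsewhere to get $p^*\le1/N$. For $N=1$ this bound is trivial. □

**Remark 3.9** In the setting of Corollary 3.8, no deterministic method with convergent iterates has a better worst-case error than the constant sequence $x_n=v$. If convergence is not required, the best deterministic asymptotic error is exactly $R/2$. Under assumption (3), by contrast, algorithm (2) has error zero.

## 4 Applications

We apply the preceding lemmas in $H_1=\mathbb R^d$, where the two targets behave differently. In the hard instances we take $v=0$, write $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$ and use $a=(0,1/R)$.

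### 4.1 The nearest solution in finite dimension

**Theorem 4.1** *Let $H_1=\mathbb R^d$, $d\ge2$, $0<\varepsilon\le R$ and $\kappa=\min\{d,4\}/2$. For the target $\{x^*\}$ and either criterion,*
$$\tfrac1{12}(\varepsilon/R)^\kappa\le1/N^*\le p^*\le(288\,\varepsilon/R)^\kappa.$$

*Proof* Success under (L) implies success under (A). It is therefore enough to construct methods for (L) and hard instances for (A).

*Step 1: methods.* For $d\ge4$, Lemma 3.4 gives $N^*\le\lceil R^2/\varepsilon^2\rceil$. Let $d\in\{2,3\}$. By Lemma 2.6, $G$ has a constant value $\bar a$ on $\Omega$, and $\langle\bar a,\cdot\rangle$ is constant on $\Omega$.

If $\bar a=0$, then $\Omega=(M+G)^{-1}(0)$. Indeed, if $(M+G)y=0$, pairing with $y-x^*$ gives $My=Gy=0$. Let one method output the zero of $M^{(n)}+G^{(n)}+n^{-1}(I-v)$. By strong monotonicity and Lemma 3.1, this point is within $O(n2^{-n})$ of the zero of $M+G+n^{-1}(I-v)$. It tends to $x^*$ by Lemma 2.7.

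Suppose that $\bar a\ne0$. Then $\Omega$ lies in a hyperplane with unit normal $\nu=\bar a/\|\bar a\|$. Let $w$ be the projection of $v$ onto this hyperplane. Then $x^*=P_\Omega w$ and $\rho':=\|x^*-w\|\le R$. With the convention $0/0=0$, put
$$y_n=Z_n(v,R),\qquad\nu_n=\frac{G^{(n)}y_n}{\|G^{(n)}y_n\|},\qquad w_n=v+\langle y_n-v,\nu_n\rangle\nu_n.$$
All cluster points of $\{y_n\}$ lie in $\Omega$ by Lemma 3.3(i). Hence $\nu_n\to\nu$ and $w_n\to w$.

If $d=2$, let $\nu_n^\perp$ be $\nu_n$ rotated by a right angle. One of the methods $x_n=w_n+i\varepsilon\nu_n^\perp$, with $i\in\mathbb Z$ and $|i|\le R/\varepsilon$, succeeds. Thus $N^*\le4R/\varepsilon$.

Let $d=3$. If $\rho'\le\varepsilon$, the method $x_n=w_n$ succeeds. Otherwise let $r$ be the largest multiple of $\varepsilon/2$ not exceeding $\rho'$. By (5), the limit $z$ of $Z_n(w_n,r)$ satisfies $\langle x^*-w,z-w\rangle\ge r^2$. So the component of $z-w$ orthogonal to $\nu$ is nonzero, and its norm is at most $r$. Let $e$ be its normalization, and define $e_n\to e$ in the same way from $Z_n(w_n,r)$, $w_n$ and $\nu_n$. Then
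$$x^*=w+\alpha e+\tau\,\nu\times e,\qquad r\le\alpha\le r+\varepsilon/2,\qquad\tau^2\le\rho'^2-r^2\le R\varepsilon.$$
Consider the methods $x_n=w_n+re_n+\tau'\nu_n\times e_n$, where $r\in(0,R]$ and $\tau'\in[-\sqrt{R\varepsilon},\sqrt{R\varepsilon}]$ run through the multiples of $\varepsilon/2$. One of them succeeds, and there are at most $10(R/\varepsilon)^{3/2}$ of them. Hence $N^*\le12(R/\varepsilon)^{3/2}$.

*Step 2: reduction to a chain of points.* Suppose that $p_0,\dots,p_m\in\mathbb R^{d-1}$ have norm at most $R/2$ and satisfy
$$\langle p_k-p_j,p_j\rangle\ge0,\qquad\|p_k-p_j\|>2\varepsilon\qquad(j<k).\tag{13}$$
Put $X_s=\{(p_i,R\phi(s)):|s|\le i\le m\}$. The union is compact by (9) and (T). On an $s$-list we have $x^*=(p_{|s|},R\phi(s))$, so $\rho\le R$.

Choose disjoint open balls $U_i$ about the $p_i$ with radius larger than $\varepsilon$, and put $V_s=\bigcup_{i\ge|s|}U_i\times\mathbb R$. A successful run eventually stays in $U_{|s|}\times\mathbb R=V_s\setminus V_{sk}$. Lemma 3.6 gives $p^*\le1/(m+1)$.

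*Step 3: long chains.* By adding zero coordinates, we may assume $d\le4$. Let $q\ge1$ be a power of two. We construct $q^d$ pairs $(\tau_j,y_j)\in[0,1]\times\mathbb R^{d-2}$, with $y_0=0$, such that for $j<k$
$$\|y_k-y_j\|^2\le\tau_k-\tau_j,\qquad\max\Big\{\frac{\tau_k-\tau_j}3,\ \|y_k-y_j\|\Big\}\ge\frac1{6q^2}.\tag{14}$$

For $d=2$, take $\tau_j=j/q^2$, $0\le j<q^2$.

For $d=3$, order the pairs $(i,l)$, $0\le i<q^2$, $0\le l<q$, lexicographically, and take
$$\tau=\frac{i}{q^2}+\frac{l}{2q^3},\qquad y=\frac{l}{2q^2}.$$
For equal values of $i$, (14) follows from $1\le|l-l'|<q$. For different values of $i$, the $\tau$'s differ by at least $1/(2q^2)$ and the $y$'s by at most $1/(2q)$.

For $d=4$, list the points $\zeta_j$ of $\{0,\dots,q^2-1\}^2$ in the order of Hilbert's curve [17], starting at $0$. Consecutive points are adjacent, and each aligned block of $4^i$ indices fills a $2^i\times2^i$ square. If $4^{i-1}<k-j\le4^i$, the two indices lie in equal or consecutive blocks. Hence $\|\zeta_k-\zeta_j\|^2\le8\cdot4^i\le32(k-j)$. Take $\tau_j=j/q^4$ and $y_j=\zeta_j/(6q^2)$.

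In all three cases $\|y_j\|\le1$. Put
$$\tilde p_j=\Big(\sqrt{5+2\tau_j-\|y_j\|^2},\ y_j\Big),\qquad\text{so that}\quad\|\tilde p_j\|^2=5+2\tau_j<9.$$
The first coordinates are at least $2$. For $j<k$ they therefore differ by at most
$$\tfrac14\big(2(\tau_k-\tau_j)+2\|y_k-y_j\|\big)\le\sqrt{\tau_k-\tau_j}.$$
It follows that $\|\tilde p_k-\tilde p_j\|^2\le2(\tau_k-\tau_j)=\|\tilde p_k\|^2-\|\tilde p_j\|^2$, which means that $\langle\tilde p_k-\tilde p_j,\tilde p_j\rangle\ge0$. Also $\|\tilde p_k\|-\|\tilde p_j\|\ge(\tau_k-\tau_j)/3$, so (14) gives $\|\tilde p_k-\tilde p_j\|\ge1/(6q^2)$.

Thus the points $p_j=R\tilde p_j/6$ satisfy (13) whenever $q^2<R/(72\varepsilon)$. The largest such power of two gives $p^*\le q^{-d}\le(288\varepsilon/R)^{d/2}$. If there is no such $q$, the bound is trivial. □

### 4.2 An arbitrary solution in finite dimension

For the target $\Omega$, the method $x_n=Z_n(v,R)$ always succeeds under (A) when $\rho\le R$, by Lemma 3.3(i). Requiring convergence has a logarithmic cost. The methods below adapt the center-of-gravity scheme of Levin and Newman [18, 19].

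**Theorem 4.2** *Let $H_1=\mathbb R^d$, $d\ge2$ and $0<\varepsilon\le R/(36d)$. For the target $\Omega$ and criterion* (L)*,*
$$\frac1{3d\ln(R/\varepsilon)}\le\frac1{N^*}\le p^*\le\frac9{d\ln(R/\varepsilon)}.$$

*Proof* At step $n$, put $W_{0,n}=B(v,R+\varepsilon)$. Recursively, let $w_{j,n}$ be the centroid of $W_{j,n}$, and set
$$W_{j+1,n}=\{x\in W_{j,n}:\langle x-w_{j,n},\,Z_n(w_{j,n},\varepsilon)-w_{j,n}\rangle\ge0\}.$$
Method number $j\ge0$ outputs $w_{j,n}$.

Suppose that the indicator functions of $W_{j,n}$ converge almost everywhere to that of a convex body $W_j\supset B(x^*,\varepsilon)$, as they do for $j=0$. Then $w_{j,n}$ tends to the centroid $w_j$ of $W_j$. If $\operatorname{dist}(w_j,\Omega)\le\varepsilon$, method $j$ succeeds. Otherwise Lemma 3.3(ii) gives $Z_n(w_{j,n},\varepsilon)\to z_j$ with $\|z_j-w_j\|=\varepsilon$. The supposition then holds for
$$W_{j+1}=\{x\in W_j:\langle x-w_j,z_j-w_j\rangle\ge0\},$$
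which contains $B(x^*,\varepsilon)$ by (5).

Whenever this process reaches index $j$, Lemma 2.8 gives $\varepsilon^d\le(1-1/e)^j(R+\varepsilon)^d$. Hence
$$N^*\le1+2.2\,d\ln(1+R/\varepsilon)\le3d\ln(R/\varepsilon).$$

For the last inequality of the theorem, put $\ell=R/\sqrt d$. Let $J$ be the largest integer with $3^{-J}\ell>2\varepsilon$, and let $m=(d-1)J$. The bound on $\varepsilon$ gives $3^J\ge\sqrt{R/\varepsilon}$.

Let $I_\emptyset\subset\mathbb R^{d-1}$ be the closed cube of side $\ell$ centered at $0$. Obtain $I_{sk}$ from $I_s$ by keeping its lower third for odd $k$, and its upper third for even $k$, in coordinate $1+(|s|\bmod(d-1))$. Put $X_s=I_s\times\{R\phi(s)\}$. The union is compact by (9) and (T), and every $s$-list has $\rho\le R$.

Choose $\varepsilon'\in(\varepsilon,3^{-J}\ell/2)$, and let $V_s$ be the open $\varepsilon'$-neighborhood of $I_s\times\mathbb R$. The set $V_{sk}$ depends on $k$ only through its parity, and $V_{s1}$ and $V_{s2}$ have disjoint closures. The limit of a successful run on an $s$-list lies in $V_s$ and misses at least one of these closures. So a method with success probability at least $p$ satisfies (10) with $c_j=p/2$, along one of the two parities. Lemma 3.6 gives
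$$p\le\frac2{m+1}\le\frac{8\ln3}{d\ln(R/\varepsilon)}\le\frac9{d\ln(R/\varepsilon)}.\qquad\square$$

Letting $\varepsilon\downarrow0$ shows that, already in the plane, no method converges to a solution of (1) with a probability bounded away from zero over all instances with $\rho\le R$.

## 5 Numerical example for the main result

Take $H_1=\ell^2$ and $R=1$. Table 1 lists exact values given by Corollary 3.8.

**Table 1** Optimal success probabilities

| $\varepsilon$ | 1 | 0.9 | 0.5 | 0.4 | 0.25 | 0.1 |
|---|---|---|---|---|---|---|
| Criterion (L) | 1 | 1/2 | 1/4 | 1/7 | 1/16 | 1/100 |
| Criterion (A) | 1 | 1 | 1 | 1/2 | 1/4 | 1/25 |

For example, under (A) with $\varepsilon=0.4$, it is optimal to toss a fair coin and run $\mathcal A_0$ or $\mathcal A_{0.64}$.

Theorem 3.7 also applies when no bound on $\rho$ is known. For $\varepsilon>0$, the function
$$\pi(t)=\frac{\Delta^2}{(t+\Delta)(t+2\Delta)}$$
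satisfies (12), because $t_j\ge j\Delta$. The function $c/(1+t)$ violates (12) for every $c>0$. Thus the order $R^{-2}$ in Corollary 3.8 cannot be attained for all large $R$ by one method.

## 6 Conclusion

Assumption (3) in the theorem of Hanjing and Suantai cannot be replaced by solvability of (1) when $\dim H_1\ge2$, for any method that reads finitely many data at each step. In infinite-dimensional separable spaces, inequality (12) describes exactly which success probabilities remain attainable as functions of the distance to the solution set. In finite dimension we have determined the optimal probabilities up to absolute constants, for the ranges of $\varepsilon$ in Theorems 4.1 and 4.2. All these guarantees are asymptotic, and no rate of convergence is claimed.

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
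2. Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
3. Hanjing, A., Suantai, S.: The split common fixed point problem for infinite families of demicontractive mappings. Fixed Point Theory Appl. **2018**, 14 (2018)
4. Cegielski, A., Gibali, A., Reich, S., Zalas, R.: Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem. arXiv:1908.07398
5. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389
6. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530
7. Ivanov, V.K.: On linear problems which are not well-posed. Sov. Math. Dokl. **3**, 981–983 (1962)
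8. Kaushik, H.D., Yousefian, F.: A method with convergence rates for optimization problems with variational inequality constraints. SIAM J. Optim. **31**, 2171–2198 (2021)
9. Szlenk, W.: The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces. Stud. Math. **30**, 53–61 (1968)
10. Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O., Seidel, M.: Computing spectra – on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
11. Le Roux, S., Pauly, A.: Finite choice, convex choice and finding roots. Log. Methods Comput. Sci. **11**(4) (2015)
12. Brattka, V., Gherardi, G., Hölzl, R.: Probabilistic computability and choice. Inf. Comput. **242**, 249–286 (2015)
13. Pitt, L.: Probabilistic inductive inference. J. ACM **36**, 383–433 (1989)
14. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
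15. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
16. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
17. Sagan, H.: Space-Filling Curves. Springer, New York (1994)
18. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286–290 (1965)
19. Newman, D.J.: Location of the maximum on unimodal surfaces. J. ACM **12**, 395–398 (1965)
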